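\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand*{\P}{\mathbb{P}}
\renewcommand*{\vec}[1]{\boldsymbol{#1}}
\newcommand*{\G}{\mathcal{G}}
\newcommand{\ind}{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Short proofs of identification under selection\\ within and between samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schnell \& Kenah (2024) give a theorem for identifying a quantity in one sample from others, and they recast the cohort and case-control conditions of Kenah (\textit{Epidemiology}, 2023) on a single graph.
Their theorem is proved by two equalities that tacitly require the samples to overlap, and it is false if overlap is simply omitted.
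When its hypotheses are d-separations, we prove it by stopping a walk at the first selection node, which removes any need for overlap.
For general distributions with overlap, our proof is a rearrangement of theirs, and we fall short of a strictly simpler one.
The real saving is in the cohort and case-control results, where four appendix sections reduce to about a page.
The shorter argument also shows that their observable conditioning lemma and separable case-control condition need a correction, which we supply.
\end{abstract}

\section{Introduction}

Epidemiologic studies often measure a variable in one group of people in order to learn about another.
\cite{hernan2004} describe the resulting selection bias through paths on a directed acyclic graph (DAG).
\cite{didelez2010} give graphical conditions under which odds ratios survive outcome-dependent sampling.
\cite{kenah2023} treats selection and confounding together on single-world intervention graphs (SWIGs, \cite{richardson2013}).

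\cite{schnell2024}, hereafter SK, extend this work in two directions.
Their Theorem~1 transfers conditional distributions between samples.
Their separable cohort and case-control conditions restate those of \cite{kenah2023} on one SWIG, with proofs of sufficiency and equivalence in their Appendices A.2--A.5.
We know of no later proofs of these results.

Several established tools bear on these arguments.
\cite{zander2019} describe d-separation in terms of walks, as in the algorithm of \cite{shachter1998}.
Their proper back-door graph, built to check the adjustment criterion of \cite{shpitser2010}, is the abbreviated SWIG of SK without its fixed node.
\cite{malinsky2019} and \cite{shpitser2022} allow fixed nodes in separation statements.
Finally, d-separation has the intersection property \citep{pearl1988}, although conditional independence in general does not \citep{peters2015}.

Our aim is to prove the results of SK with as little machinery as possible and without using their lemma.
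The main device is to stop an open walk when it first reaches a chosen set.
This proves the graphical case of their Theorem~1 even for disjoint samples, where their argument is unavailable, and it greatly shortens their appendix.
It does not shorten their two equalities for overlapping samples.
We include that case for completeness and show that neither independence can be dropped.

\section{Graphical models and selection conditions}

\subsection{Separation by walks}

A \emph{walk} is a path that may repeat nodes and edges.
A walk with endpoints outside $\vec Z$ is \emph{open} given $\vec Z$ if each interior occurrence of a node is a collider exactly when that node is in $\vec Z$.
On a SWIG, a walk may end at a fixed node but may not pass through one.
We use two standard facts about disjoint sets of nodes $\vec U$, $\vec V$, and $\vec Z$:
\begin{enumerate}
\item $\vec Z$ d-separates $\vec U$ from $\vec V$ if and only if no walk between them is open given $\vec Z$ \citep[Section~2.1]{zander2019}.
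\item If the random nodes of a DAG or SWIG have a distribution that factorizes according to it, then such a d-separation among random nodes implies $\vec U \ind \vec V \mid \vec Z$ \citep{pearl1988,richardson2013}. This is the Markov property.
\end{enumerate}
The advantage of walks is that openness depends only on the nodes visited.
Descendants of colliders never need to be examined.

\subsection{Conditions for single samples}

Let $\G$ be a DAG, possibly with unmeasured nodes, containing an exposure $A$, an outcome $Y$ that is not an ancestor of $A$, and a selection indicator $S$.
Every node counts as its own ancestor and descendant.
The SWIG $\G^a$ moves the tails of all arrows leaving $A$ to a fixed node $a$, and $\G^y$ does the same for $Y$.
The abbreviated SWIG of SK, which we call $\G^b$, moves only the arrows from $A$ into ancestors of $Y$ to a fixed node $b$.
Let $\vec D$ be the set of random nodes descended from $b$.
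All of them are descendants of $A$ on $\G$, and $A \notin \vec D$.

We write $\perp$, $\perp_a$, $\perp_y$, and $\perp_b$ for d-separation on these four graphs, omitting superscripts on nodes.
As in SK, we assume consistency and the Markov property for each graph.
Recursive substitution gives $Y^b = Y^a$ when $b=a$, and $V^b = V$ for $V \notin \vec D$.
The measured covariate sets below exclude $A$, $Y$, and $S$, and $\vec X$ and $\vec W$ are disjoint.

\begin{condition}[Analytic cohort condition \citep{kenah2023}]
\label{c:ac}
The set $\vec X$ has no descendant of $A$, and
\[
A \perp_a Y \mid \vec X, \qquad S \perp_a Y \mid (A, \vec X).
\]
\end{condition}

\begin{condition}[Analytic case-control condition \citep{kenah2023}]
\label{c:acc}
The set $\vec X$ has no descendant of $A$, the set $\vec W$ has no descendant of $Y$, and
\[
A \perp_a Y \mid \vec X, \qquad
\vec W \perp_a Y \mid (A, \vec X), \qquad
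S \perp_y A \mid (Y, \vec X, \vec W).
\]
\end{condition}

\begin{condition}[Separable cohort condition (SK)]
\label{c:sc}
The set $\vec K$ is disjoint from $\vec D$, and
\[
A \perp_b Y \mid \vec K, \qquad S \perp_b Y \mid (A, \vec K).
\]
\end{condition}

SK use \emph{cohort isolation} to mean $S \notin \vec D$, and \emph{case-control isolation} to mean that every directed path from $b$ to $S$ meets $Y$.
Their separable case-control condition asks for case-control isolation and a set $\vec K$ disjoint from $\vec D$ such that
\begin{equation}
\label{eq:original}
A \perp_b Y \mid \vec K, \qquad S \perp_b A \mid (Y, \vec K).
\end{equation}

\section{Identification between and within samples}

\subsection{Transfer from one sample to another}

Let $S_0$ indicate membership in the target sample, with $S_0 \equiv 1$ if the target is the source population.
Let $S_1, S_2, \dots$ indicate the samples that supply information, which may coincide with each other or with the target.
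A quantity is \emph{identifiable} if it takes the same value under any two distributions in the model that give the same distribution of observed data.

For each $j$, let $\vec L_j$ and $\vec R_j$ be real random vectors, whose entries may be factual or potential variables.
Let $\theta_j(\vec L_j \mid \vec R_j, S_i=1)$ be a fixed functional of the indicated conditional distribution over some set of strata of $\vec R_j$.
For it to be defined for both $i=0$ and $i=j$, each of the two samples must have positive conditional probability in those strata.
Conditional distributions, and all statements about strata, are understood up to null sets.

The following is Theorem~1 of SK, with its tacit assumption stated as (b) and the alternative (a) added.

\begin{theorem}[Identification between samples]
\label{thm:between}
Let $\psi$ be a function of the quantities $\theta_j(\vec L_j \mid \vec R_j, S_0=1)$.
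Suppose that, for each $j$, the quantity $\theta_j(\vec L_j \mid \vec R_j, S_j=1)$ is identifiable,
\begin{align}
S_0 &\ind \vec L_j \mid (\vec R_j, S_j=1), \label{eq:first}\\
S_j &\ind \vec L_j \mid (\vec R_j, S_0=1), \label{eq:second}
\end{align}
and at least one of the following holds:
\begin{enumerate}
\item[(a)] On one DAG or SWIG for the model, $(\vec R_j,S_j)$ d-separates $S_0$ from $\vec L_j$, and $(\vec R_j,S_0)$ d-separates $S_j$ from $\vec L_j$.
\item[(b)] The samples overlap: $\P[S_0=S_j=1 \mid \vec R_j]>0$ in the strata used by $\theta_j$.
\end{enumerate}
Then $\psi$ is identifiable.
\end{theorem}

\begin{proof}
It suffices to show that $\vec L_j$ has the same distribution given $\vec R_j$ in both samples, since every argument of $\psi$ is then identifiable.

Under (a), suppose a walk from $\vec L_j$ to $\{S_0,S_j\}$ is open given $\vec R_j$, and stop it at the first of these two nodes.
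The stopped walk never visits the other node, so it stays open when we also condition on that node, contrary to (a).
Hence $\vec L_j \ind (S_0,S_j) \mid \vec R_j$, and both samples have the conditional distribution of the source population.

Under (b), put $q=\P[S_0=S_j=1 \mid \vec R_j]$.
For a rational rectangle $F$,
\[
q\,\P[\vec L_j \in F \mid \vec R_j,S_j=1]
= \P[\vec L_j \in F,\ S_0=S_j=1 \mid \vec R_j]
= q\,\P[\vec L_j \in F \mid \vec R_j,S_0=1],
\]
by the product rule with \eqref{eq:first} on the left and \eqref{eq:second} on the right.
Cancel $q$.
These countably many rectangles determine the conditional distributions.
\end{proof}

The argument under (a) is the intersection property of d-separation, proved directly.
The argument under (b) is that of SK with denominators cleared.
Nested samples satisfy (b) automatically, because $q$ is then the conditional probability of the smaller sample.
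In particular, transfer to the source population is covered.

\subsection{Cohort and case-control conditions on one graph}

Four observations, proved in Appendix~\ref{app:lemma}, replace the path correspondences used by SK.

\begin{lemma}[Comparison of graphs]
\label{lem:compare}
Let $\vec Z$ be a set of random nodes that excludes the nodes being separated.
\begin{enumerate}
\item[(i)] If $A \in \vec Z$, separation of random nodes given $\vec Z$ is the same on $\G$, $\G^a$, and $\G^b$. If $Y \in \vec Z$, it is the same on $\G$ and $\G^y$.
\item[(ii)] If $\vec Z$ is disjoint from $\vec D$ and $V \perp_b Y \mid \vec Z$ for a node $V \neq Y$, then $V \notin \vec D$.
\item[(iii)] $S \perp A \mid \vec Z$ if and only if $S \perp_b \{A,b\} \mid \vec Z$.
\item[(iv)] If $\vec Z$ has no descendant of $A$, then $A \perp_a Y \mid \vec Z$ if and only if $A \perp_b Y \mid \vec Z$.
\end{enumerate}
\end{lemma}

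Part (iv) is the familiar agreement of the back-door and adjustment criteria for non-descendants of exposure (see \cite{shpitser2010}).
Part (iii) takes the place of Lemma~1 of SK.
That lemma asserts that, under case-control isolation, separation from $A$ alone on $\G^b$ is enough when $\vec Z=(Y,\vec K)$ and $\vec K$ is disjoint from $\vec D$.
Section~\ref{sec:collider} shows that it is not enough, so we add $b$ to \eqref{eq:original}.
Isolation then need not be assumed.

\begin{condition}[Amended separable case-control condition]
\label{c:scc}
The set $\vec K$ is disjoint from $\vec D$, and
\[
A \perp_b Y \mid \vec K, \qquad S \perp_b \{A,b\} \mid (Y, \vec K).
\]
\end{condition}

\begin{theorem}[Sufficiency and equivalence]
\label{thm:within}
\leavevmode
\begin{enumerate}
\item[(a)] Condition~\ref{c:sc} implies cohort isolation and, wherever $\P[A=a,S=1 \mid \vec K]>0$,
\begin{equation}
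\label{eq:risk}
\P[Y^a \in F \mid \vec K]
=\P[Y^a \in F \mid \vec K,S=1]
=\P[Y \in F \mid A=a,\vec K,S=1]
\end{equation}
for every measurable $F$.
If $\vec K$ has no descendant of $A$, it is equivalent to Condition~\ref{c:ac} with $\vec X=\vec K$.

\item[(b)] Condition~\ref{c:scc} implies case-control isolation.
For binary $A$ and $Y$, it also implies that the sample odds ratio given $\vec K$ equals the population causal odds ratio given $\vec K$, wherever all four sample cells have positive probability.

\item[(c)] Let $\vec K=(\vec X,\vec W)$, where $\vec X$ has no descendant of $A$ and $\vec W$ has none of $Y$.
Then Condition~\ref{c:acc} is equivalent to Condition~\ref{c:scc} together with
\begin{equation}
\label{eq:extra}
A \perp_b Y \mid \vec X, \qquad \vec W \perp_b Y \mid (A,\vec X).
\end{equation}
When these hold, the causal odds ratios given $\vec K$ and given $\vec X$ agree.
\end{enumerate}
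\end{theorem}

The proof is in Appendix~\ref{app:theorem}.
The requirements \eqref{eq:extra} are the ones SK impose in their Appendix~A.3.2.
The theorem also shows that each analytic condition implies its isolation condition, which is the content of their Appendix~A.4.

\section{Examples}

Section~\ref{sec:disjoint} applies Theorem~\ref{thm:between} to disjoint samples, and Section~\ref{sec:needed} examines its hypotheses.
Section~\ref{sec:collider} explains the amendment in Condition~\ref{c:scc}.

\subsection{Mutually exclusive enrollment}
\label{sec:disjoint}

Two studies recruit at every level of a discrete covariate $X$, and the second excludes anyone enrolled in the first.
Both record $X$, but only the second records $Y$.
The arrows are $X \to Y$, $X \to S_0$, $X \to S_1$, and $S_0 \to S_1$.
Alternative (a) holds with $\vec L_1=Y$ and $\vec R_1=X$, so
\[
\P[Y=1 \mid S_0=1]=\sum_x \P[Y=1 \mid X=x,S_1=1]\,\P[X=x \mid S_0=1].
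\]
The proof of SK would here condition on the empty event $S_0=S_1=1$.

\subsection{Failure of transfer when a hypothesis is omitted}
\label{sec:needed}

In each of the following, $\vec R_1$ is empty and $\P[L=1 \mid S_1=1]$ is identifiable, but $\psi=\P[L=1 \mid S_0=1]$ is not.

Let $S_1$ be a fair coin, and observe a binary $L$ only when $S_1=1$.
Let $\P[L=1 \mid S_1=1]=1/2$ and $\P[L=1 \mid S_1=0]=t$, so that the distribution of the data does not depend on $t$.
If $S_0=1-S_1$, then \eqref{eq:first} and \eqref{eq:second} hold because each indicator is constant in the other sample, yet $\psi=t$.
Thus the theorem is false if neither (a) nor (b) is assumed.
If instead $S_0 \equiv 1$, then \eqref{eq:first} and (b) hold, yet $\psi=1/4+t/2$.
Thus \eqref{eq:second} is needed.

Now let $A$ be a fair coin independent of $(Y^0,Y^1)$, each of which is also a fair coin, and observe $(A,Y)$ in everyone.
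Take $S_1 \equiv 1$, $S_0=Y$, and $L=Y^1$, so that \eqref{eq:second} and (b) hold.
The cases $Y^0=Y^1$ and $Y^0=1-Y^1$ give the same distribution of data, but $\psi=1$ in the first and $\psi=1/2$ in the second.
Thus \eqref{eq:first} is needed.

\subsection{A collider at the outcome}
\label{sec:collider}

Consider $A \to Y \leftarrow U \to S$ with $U$ unmeasured and $\vec K$ empty.
This structure is a known source of selection bias \citep{greenland1977,hernan2017,kenah2023}.
On $\G^b$, the node $A$ is isolated and there is no directed path from $b$ to $S$.
The separable case-control condition of SK therefore holds, both as d-separation and as conditional independence.

Let $A$ and $U$ be independent fair coins, and generate $S$ and $Y$ with independent errors so that
\[
\P[S=1 \mid U]=\P[Y=1 \mid A=1,U]=\frac14+\frac U2,
\qquad
\P[Y=1 \mid A=0,U]=\frac12.
\]
Both causal risks are $1/2$, so the causal odds ratio is $1$.
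In the sample, $U=1$ with probability $3/4$ independently of $A$.
The sample risks are $5/8$ and $1/2$, and the sample odds ratio is $5/3$.
Moreover,
\[
\P[A=1 \mid Y=1,S=1]=\frac59 \neq \frac12=\P[A=1 \mid Y=1],
\]
which contradicts Lemma~1 of SK.

Changing $\P[Y=1 \mid A=1,U]$ to the constant $5/8$ preserves $\P[S=1]$ and the sample distribution of $(A,Y)$, but makes the causal odds ratio $5/3$.
The causal odds ratio is therefore not identifiable under the unamended condition.
Condition~\ref{c:scc} excludes this example because $b \to Y \leftarrow U \to S$ is open given $Y$.
The case-cohort example of SK is unaffected, since there they also check separation from $b$.

\section{Conclusion}

Stopping an open walk proves identification between samples from d-separations alone, whether or not the samples overlap.
For general distributions, the argument of SK uses each of two indispensable independencies once, and we have not improved on it.
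Walks also give short proofs of the cohort results and of the corrected case-control results.
Two checks should be added when the strategy of SK is applied:
\begin{enumerate}
\item When transferring between non-nested samples, verify either that they overlap or that both independencies are d-separations on one graph.
\item When conditioning on the outcome, separate selection from both halves of the split exposure node.
\end{enumerate}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Lemma~\ref{lem:compare}}
\label{app:lemma}

(i) The tail of any arrow on a walk is an endpoint or a non-collider.
An open walk therefore uses no arrow leaving a member of $\vec Z$, and the graphs differ only in such arrows.

(ii) If $V \in \vec D$, some child $M$ of $b$ is an ancestor of both $V$ and $Y$.
The walk $V \leftarrow \cdots \leftarrow M \to \cdots \to Y$, in which one arm may be empty, lies in $\vec D$ and has no collider.
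It is therefore open given $\vec Z$.

(iii) Stop a walk from $S$ at its first visit to $A$ on $\G$, or to $\{A,b\}$ on $\G^b$.
The stopped walks on the two graphs are the same except for the name of the last node.

(iv) Every walk between random nodes on $\G^a$ is a walk on $\G^b$.
Conversely, take an open walk from $A$ to $Y$ on $\G^b$, starting from its last visit to $A$.
Suppose its first arrow leaves $A$.
Its first collider would be a descendant of $A$ in $\vec Z$, so it has no collider and is directed.
But then its first arrow enters an ancestor of $Y$ and would have been moved to $b$.
Hence the walk uses no arrow leaving $A$, and it is open on $\G^a$. \qed

\section{Proof of Theorem~\ref{thm:within}}
\label{app:theorem}

Roman numerals refer to Lemma~\ref{lem:compare}.

(a) By (ii), $S \notin \vec D$, so $S$ and $\vec K$ are factual on $\G^b$.
The Markov property applied to the two separations gives $Y^a \ind (A,S) \mid \vec K$.
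This and consistency give \eqref{eq:risk}.
For the equivalence, the first separations in Conditions~\ref{c:ac} and~\ref{c:sc} agree by (iv), and the second agree by (i).

(b) A directed path from $b$ to $S$ avoids $\vec K$.
If it also avoided $Y$, it would be open given $(Y,\vec K)$, so isolation holds.
By (iii), $S \ind A \mid (Y,\vec K)$.
Together with $A \ind Y^a \mid \vec K$ and consistency, this gives
\[
\P[A=a,Y=y,S=1 \mid \vec K]
=\P[A=a \mid \vec K]\;\P[Y^a=y \mid \vec K]\;\P[S=1 \mid Y=y,\vec K].
\]
The first and last factors cancel from the cross-product ratio over $a,y \in \{0,1\}$, leaving the causal odds ratio.
This is the classical collapsibility argument (see \cite{didelez2010}).

(c) By (iv) and (i), the first two separations in Condition~\ref{c:acc} are equivalent to \eqref{eq:extra}.
By (i) and (iii), the third is equivalent to $S \perp_b \{A,b\} \mid (Y,\vec K)$.

It remains to show that \eqref{eq:extra} implies the rest of Condition~\ref{c:scc}.
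The set $\vec X$ is disjoint from $\vec D$ by assumption, and then so is $\vec W$ by (ii).
Suppose a walk from $Y$ to $A$ on $\G^b$ is open given $\vec K$, and stop it at its first visit to $\{A\} \cup \vec W$.
If it ends at $A$, it is open given $\vec X$.
If it ends in $\vec W$, it is open given $(A,\vec X)$.
Both contradict \eqref{eq:extra}, so $A \perp_b Y \mid \vec K$.

Finally, $\vec W$ is factual on $\G^b$, so \eqref{eq:extra} gives $Y^a \ind (A,\vec W) \mid \vec X$.
The causal risks given $\vec K$ and given $\vec X$ are therefore equal, and so are the causal odds ratios. \qed

\end{document}
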